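\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wh}{\widehat}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\mcf}{\wh\mu_{\mathrm{cf}}}
\newcommand{\mor}{\wh\mu_{\mathrm{or}}}

\title{\Large\textbf{A Second-Moment Proof of the Limit Theory for\\
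Debiased Machine Learning Imputation in Surveys}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cross-fitting allows missing survey values to be predicted by
machine learning without giving up valid confidence intervals. Dagdoug and
Haziza (2026) proved that the cross-fitted augmented
inverse-probability-weighted (AIPW) estimator of a finite population mean is
doubly robust, equivalent to its oracle version, and asymptotically normal
after studentization. We give a short, self-contained proof of these
statements, including consistency of all their variance estimators. The new
step is to view each row of the double sum in the Horvitz--Thompson variance
estimator as a sample average, and to replace it by its expectation. Only
variances of single sums are then needed, and every fourth-order calculation
disappears. Three hypotheses are also removed: the condition on quadruples of
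sampling indicators, the finite fourth moment of the outcome, and the bound on
its conditional variance.
\end{abstract}

\section{Introduction}

Survey agencies usually treat item nonresponse by imputation, and flexible
learners are attractive tools for predicting the missing values. Their errors,
however, may decrease too slowly to be ignored in a confidence interval. The
AIPW estimator \citep{robins1994}, combined with cross-fitting
\citep{chernozhukov2018}, addresses this problem: its bias is governed by the
product of the errors in the outcome regression and in the response
propensity.

\citet{dh2026}, henceforth DH, carried out this program for a finite population
mean under a design with dependent sampling indicators. Their main result
comes in three statements. Their Theorem~3 gives double robustness and oracle
equivalence, their Theorem~4 gives consistent variance estimation, and their
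Corollary~1 gives the studentized central limit theorem. This paper proves all
three by a simpler argument and under weaker hypotheses.

Most of the work in the proof of DH concerns the variance estimator, which is a
double sum over the sample. They first analyze its oracle version in mean
square, which involves four units at a time. The design fluctuation is handled
by a calculation from \citet{breidt2000}, and the model fluctuation by a
four-index covariance expansion. A bilinear bound then transfers the result to
the fitted estimator. This route requires fourth moments and a condition on
quadruples of sampling indicators. The latter is customary in survey
asymptotics and is also imposed, for example, by \citet{an2026}.

Our approach avoids squaring the double sum. Each of its rows is an average
over the sample with bounded coefficients, so pairwise covariances suffice to
show that it is close to a constant. Replacing the rows by these constants
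leaves a single sum, to which a law of large numbers applies. The step is in
the spirit of the projection of \citet{hoeffding1948}, and of the principle
that asymptotic independence of pairs controls larger tuples on average,
familiar from propagation of chaos \citep{sznitman1991}. We are not aware of
its earlier use to remove the fourth-order design condition.

There are three simplifications. First, one inequality gives both double
robustness and oracle equivalence, in place of separate analyses of three
remainder terms. This inequality is the usual conditional mean and variance
bound for sample splitting; see \citet{chernozhukov2018} and
\citet[Sections~4.2--4.3]{kennedy2022}. We claim no novelty for it, and the
idea of conditioning on the sample to accommodate the design is that of DH.
Second, and most importantly, the row argument treats the fitted variance
estimator directly, so no preliminary theory of oracle variance estimators is
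needed. Third, the sampling and response limits are combined by the classical
characteristic function argument \citep[see][]{schenker1988}. This replaces the
appeal to \citet{chen2007} and the verification of its conditional variance
condition. Apart from elementary facts, the only outside results used are the
strong law of large numbers and Lindeberg's theorem.

Section~\ref{sec:setup} describes the framework, and
Section~\ref{sec:oracle} defines the oracle quantities.
Section~\ref{sec:cf} states the results, and Section~\ref{sec:final} offers
some closing comments. The appendices contain the complete proofs.

\section{Theoretical setup}\label{sec:setup}

The framework is that of DH, and we keep their labels for the assumptions.

\subsection{Population and observed data}

Each unit $k$ of $U=\{1,\ldots,N\}$ has covariates $\bx_k$, an outcome $y_k$,
and a response indicator $r_k\in\{0,1\}$. The target is
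$\mu=N^{-1}\sum_{k\in U}y_k$. We observe $(\bx_k,r_k,r_ky_k)$ on a sample $S$
of size $n$, with membership indicators $\mathbf I=(I_k)_{k\in U}$. The
population covariate matrix $\mathbf X$ includes the design variables. The
symbols $\P$, $\E$, and $\V$ are conditional on $\mathbf X$ and average over
everything else. Put
\[
\pi_k=\E[I_k],\qquad \pi_{k\ell}=\E[I_kI_\ell],\qquad
\Delta_{k\ell}=\pi_{k\ell}-\pi_k\pi_\ell,\qquad w_k=1/\pi_k .
\]

\subsection{Probabilistic assumptions}

\begin{enumerate}[label=(\textbf{A\arabic*}),leftmargin=3.5em,itemsep=0pt]
\item Given $\mathbf X$, the vector $\mathbf I$ is independent of
$(y_k,r_k)_{k\in U}$.
\item The triples $(\bx_k,y_k,r_k)$ are i.i.d.\ with law $P$.
\item Given $\bx_k$, the variables $y_k$ and $r_k$ are independent.
\item For some $\delta>0$, $p_k=p(\bx_k):=\P(r_k=1)\geq\delta$ almost surely.
\end{enumerate}
We write $m_k=m(\bx_k)=\E[y_k]$, $\epsilon_k=y_k-m_k$, and
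$\sigma_k^2=\sigma^2(\bx_k)=\E[\epsilon_k^2]$. Expectation under $P$, which
also averages over the covariates, is denoted by $\E_P$.

\subsection{Asymptotic framework}

The populations are initial segments, of sizes $N=N_v\to\infty$, of one
infinite i.i.d.\ sequence. Limits are taken as $v\to\infty$, for almost every
covariate sequence, and the index $v$ is suppressed. The design and moment
conditions are the following.
\begin{enumerate}[leftmargin=3.5em,itemsep=0pt]
\item[(\textbf{D1})] $n/N\to\pi_*>0$.
\item[(\textbf{D2})] The $\pi_k$ and $\pi_{k\ell}$ are bounded away from zero,
uniformly in $k$, $\ell$, and $v$.
\item[(\textbf{D3})] $\max_{k\neq\ell}|\Delta_{k\ell}|=\cO(1/n)$.
\item[(\textbf{M0})] $\E_P[\sigma^2(\bx_1)]<\infty$.
\item[(\textbf{M1})] $\E_P[y_1^2]<\infty$.
\end{enumerate}
DH use three further conditions, none of which is assumed here. These are
(M2), $\E_P[y_1^4]<\infty$; (M3), boundedness of $\sigma^2(\cdot)$; and (D4),
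\[
\max_{i,j,k,\ell\text{ distinct}}
\bigl|\E[(I_iI_j-\pi_i\pi_j)(I_kI_\ell-\pi_k\pi_\ell)]\bigr|\to0 .
\]
Condition (M0) does not appear in DH. It is implied by each of (M1) and (M3).

\section{Oracle AIPW estimation}\label{sec:oracle}

If $m$ and $p$ were known, one would use
\[
\mor=\frac1N\sum_{k\in S}w_k\eta_k,\qquad
\eta_k=m_k+\frac{r_k}{p_k}(y_k-m_k).
\]
Its error has a sampling part and a response part:
\begin{equation}\label{eq:AZ}
\sqrt N(\mor-\mu)=A+Z,\qquad
A=\frac1{\sqrt N}\sum_{k\in U}(I_kw_k-1)\eta_k,\qquad
Z=\frac1{\sqrt N}\sum_{k\in U}\Bigl(\frac{r_k}{p_k}-1\Bigr)\epsilon_k .
\end{equation}
Under (A1)--(A4) and (M1), expanding the squares gives $\E[A^2]=NV_1$ and
$\E[Z^2]=NV_2$, where
\begin{equation}\label{eq:V}
V_1=\frac1{N^2}\sum_{k,\ell\in U}\frac{\Delta_{k\ell}}{\pi_k\pi_\ell}
\E[\eta_k\eta_\ell],\qquad
V_2=\frac1{N^2}\sum_{k\in U}\frac{1-p_k}{p_k}\sigma_k^2 .
\end{equation}
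The total variance is $V_{\mathrm{tot}}=V_1+V_2$. By the strong law,
$NV_2\to c_2:=\E_P[(1-p_1)\sigma_1^2/p_1]$.

For asymptotic normality, DH assume a design central limit theorem, and we
retain their two conditions. Let $\cB$ be the sigma-algebra generated by the
population triples.
\begin{enumerate}[label=(\textbf{CL\arabic*}),leftmargin=4em,itemsep=0pt]
\item $NV_1\to c_1\in[0,\infty)$, and $c_1+c_2>0$.
\item If $c_1>0$, the conditional law of $A/\sqrt{NV_1}$ given $\cB$ converges
weakly to $\mathcal N(0,1)$, in probability.
\end{enumerate}

\section{AIPW estimation based on cross-fitting}\label{sec:cf}

\subsection{Cross-fitting}

For a fixed $L\geq2$, the sample is split into nonempty folds
$\cF_1,\ldots,\cF_L$ of prescribed sizes. Given $(\mathbf X,\mathbf I)$, the
split is independent of the outcomes and responses. Let $\cD_{-t}$ be generated
by $\mathbf X$, $\mathbf I$, the split, and the pairs $(y_k,r_k)$ with
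$k\in S\setminus\cF_t$. For $f\in\{m,p,\sigma^2\}$, let $\wh f_{-t}$ be a
$\cD_{-t}$-measurable estimate of $f$, with $0<\wh p_{-t}\leq1$. For
$k\in\cF_t$, put $\wh f_k=\wh f_{-t}(\bx_k)$. The prediction risks are
\[
\cR_q(\wh f_{-t})=\E\Bigl[\frac1{|\cF_t|}\sum_{k\in\cF_t}|\wh f_k-f_k|^q\Bigr],
\qquad q=1,2.
\]
As in DH, we require that, for some $\rho>0$,
\begin{equation}\label{eq:pos}
\P\Bigl(\min_{k\in S}\wh p_k\geq\rho\Bigr)\to1 .
\end{equation}

\subsection{Cross-fitted point estimation}

The cross-fitted estimator is
\[
\mcf=\frac1N\sum_{k\in S}w_k\wh\eta_k,\qquad
\wh\eta_k=\wh m_k+\frac{r_k}{\wh p_k}(y_k-\wh m_k).
\]
The first result is Theorem~3 of DH, with (M3) weakened to (M0).

\begin{theorem}\label{thm:point}
Assume \textup{(A1)--(A4)}, \textup{(D2)}, and \eqref{eq:pos}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Consistency.} Suppose that \textup{(D1)}, \textup{(D3)}, and
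\textup{(M1)} hold and that, for each $t$, $\cR_2(\wh m_{-t})=\cO(1)$ and
$\cR_2(\wh m_{-t})\cR_2(\wh p_{-t})\to0$. Then $\mcf-\mu=o_{\P}(1)$.
\item \textbf{Oracle equivalence.} Suppose that \textup{(M0)} holds and that,
for each $t$,
\begin{equation}\label{eq:rate}
\cR_2(\wh m_{-t})\to0,\qquad \cR_2(\wh p_{-t})\to0,\qquad
n\,\cR_2(\wh m_{-t})\cR_2(\wh p_{-t})\to0 .
\end{equation}
Then $\sqrt n(\mcf-\mor)=o_{\P}(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{pf:point}.
\end{proof}

\subsection{Variance estimation}

DH estimate $V_1$ by
\[
\wh V_1=\frac1{N^2}\sum_{k,\ell\in S}\frac{\Delta_{k\ell}}{\pi_{k\ell}}
\frac{\wh\eta_k}{\pi_k}\frac{\wh\eta_\ell}{\pi_\ell},
\]
and $V_2$ by any one of
\begin{gather*}
\wh V_{2,\mathrm{ipw}}=\frac1{N^2}\sum_{k\in S}w_kr_k
\frac{1-\wh p_k}{\wh p_k^{\,2}}(y_k-\wh m_k)^2,\qquad
\wh V_{2,\mathrm{plug}}=\frac1{N^2}\sum_{k\in S}w_k
\frac{1-\wh p_k}{\wh p_k}\wh\sigma_k^2,\\
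\wh V_{2,\mathrm{bc}}=\wh V_{2,\mathrm{ipw}}
+\frac1{N^2}\sum_{k\in S}w_k\Bigl(1-\frac{r_k}{\wh p_k}\Bigr)\wh\sigma_k^2 .
\end{gather*}
Let $\wh V_{\mathrm{tot}}$ be the sum of $\wh V_1$ and the chosen estimator of
$V_2$. The next result is Theorem~4 of DH, without (D4) and with (M2) weakened
to (M1).

\begin{theorem}\label{thm:var}
Assume \textup{(A1)--(A4)}, \textup{(D1)--(D3)}, \textup{(M1)},
\eqref{eq:pos}, and $\cR_2(\wh p_{-t})\to0$. Here and below, each risk
condition is imposed for all $t$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\cR_2(\wh m_{-t})\to0$, then $n(\wh V_1-V_1)=o_{\P}(1)$ and
$n(\wh V_{2,\mathrm{ipw}}-V_2)=o_{\P}(1)$.
\item If $\cR_1(\wh\sigma^2_{-t})\to0$, then
$n(\wh V_{2,\mathrm{plug}}-V_2)=o_{\P}(1)$.
\item If $\cR_2(\wh m_{-t})\to0$ and $\cR_2(\wh\sigma^2_{-t})=\cO(1)$, then
$n(\wh V_{2,\mathrm{bc}}-V_2)=o_{\P}(1)$.
\end{enumerate}
Under the condition in \textup{(i)} and the condition for the chosen estimator
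of $V_2$, it follows that $n(\wh V_{\mathrm{tot}}-V_{\mathrm{tot}})=o_{\P}(1)$.
If also $nV_{\mathrm{tot}}\to c\in(0,\infty)$, then
$\wh V_{\mathrm{tot}}/V_{\mathrm{tot}}\to1$ in probability.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{pf:var}.
\end{proof}

We finally obtain Corollary~1 of DH, without (D4), (M2), or (M3). The statistic
is taken to be zero when $\wh V_{\mathrm{tot}}\leq0$.

\begin{corollary}\label{cor:clt}
Assume the conditions of Theorem~\ref{thm:var} for $\wh V_{\mathrm{tot}}$,
together with \textup{(CL1)--(CL2)} and \eqref{eq:rate}. Then
\[
\frac{\mcf-\mu}{\sqrt{\wh V_{\mathrm{tot}}}}
\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).
\]
\end{corollary}
\begin{proof}
Given in Appendix~\ref{pf:clt}.
\end{proof}

\begin{remark}
Dropping (D4) enlarges the class of designs. For even $N\geq8$, draw
$(I_1,\ldots,I_4)$ uniformly from the eight binary vectors with even sum.
Complete the sample to size $N/2$ by simple random sampling without replacement
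from the other units. Then every $\pi_k$ equals $1/2$. For $k\neq\ell$,
\[
\Delta_{k\ell}=0,\qquad -\frac1{4(N-4)},\qquad\text{or}\qquad
-\frac{N-8}{4(N-4)(N-5)},
\]
according as two, one, or none of $k,\ell$ lie in $\{1,2,3,4\}$. Thus
(D1)--(D3) hold, whereas $\E[(I_1I_2-\frac14)(I_3I_4-\frac14)]=\frac1{16}$.
\end{remark}

\section{Final remarks}\label{sec:final}

The oracle theorems on which DH build, their Theorems~1 and~2, are now special
cases: take $\wh m=m$, $\wh p=p$, and $\wh\sigma^2=\sigma^2$. Our proofs also
do not need balanced folds, and they allow the propensity learner to use the
training outcomes.

The row argument relies on the bound $\Delta_{k\ell}=\cO(1/N)$ for all distinct
pairs. Like the results of DH, it therefore does not cover designs such as
cluster sampling, in which some pairs remain strongly dependent. Within
(D1)--(D3), the only condition that involves the design beyond its first- and
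second-order inclusion probabilities is (CL2). In design-based inference, these
probabilities are known not to determine asymptotic normality
\citep{chen2026}.

\appendix
\numberwithin{equation}{section}

\section{Notation}\label{app:notation}

The covariate sequence is fixed and $v$ is large. The letter $C$ denotes finite
constants that do not depend on $v$ or on the units. Operations on arrays
$z=(z_k)$ are performed unit by unit, and
\[
\av z=\frac1N\sum_{k\in S}z_k,\qquad
\|z\|_q=\bigl(\E\av{|z|^q}\bigr)^{1/q},\quad q=1,2.
\]
These are $L_q$ norms for a measure of mass at most one, so
$\E|\av z|\leq\|z\|_1\leq\|z\|_2$. Since $|\cF_t|\leq N$, we have
$\|\wh f-f\|_q^q\leq\sum_t\cR_q(\wh f_{-t})$.

An array is \emph{local} if each $z_k$, $k\in U$, is a nonrandom function of
$(y_k,r_k)$, which may depend on $k$ and $v$. It is \emph{cross-fitted} if, for
$k\in\cF_t$, $z_k$ is a function of $(y_k,r_k)$ and of $\cD_{-t}$-measurable
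variables. In that case we put $\bar z_k=\E[z_k\mid\cD_{-t}]$ for $k\in\cF_t$.

We may assume that $\rho\leq\delta$ and that $\wh p_k\geq\rho$ always. Indeed,
decrease $\rho$ if necessary and replace $\wh p_k$ by $\max(\wh p_k,\rho)$.
This preserves measurability, does not increase $|\wh p_k-p_k|$, and by
\eqref{eq:pos} changes the estimators only on an event of vanishing
probability. With $a=r/p-1$ and $\wh a=r/\wh p-1$, we then have
\begin{equation}\label{eq:a}
|a|,\,|\wh a|\leq C,\qquad |\wh a-a|\leq C|\wh p-p|,\qquad |\wh p-p|\leq1 .
\end{equation}

\section{Proofs for Section~\ref{sec:cf}}

The three elementary lemmas used below are proved in
Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:point}}\label{pf:point}

\begin{proof}
Since $\eta-y=a\epsilon$ and $\wh\eta-y=\wh a(y-\wh m)$, the cross-fitted array
$d=\wh\eta-\eta$ equals $\wh a(m-\wh m)+(\wh a-a)\epsilon$. Given the training
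information, $r_k$ has mean $p_k$, while $\epsilon_k$ is centered and
independent of $r_k$ (Lemma~\ref{lem:cf}). Together with \eqref{eq:a}, this
gives
\begin{equation}\label{eq:d}
\bar d=\frac{(\wh m-m)(\wh p-p)}{\wh p},\qquad
\|d\|_2\leq C\|\wh m-m\|_2+C\|(\wh p-p)\epsilon^2\|_1^{1/2}.
\end{equation}
Now $\mcf-\mor=\av{wd}$, and $w$ is bounded by (D2). Apply Lemma~\ref{lem:cf}
to $wd$, and bound $\|\bar d\|_1$ by Cauchy--Schwarz within each fold:
\begin{equation}\label{eq:main}
\E|\mcf-\mor|\leq
C\sum_{t=1}^L\{\cR_2(\wh m_{-t})\cR_2(\wh p_{-t})\}^{1/2}
+\frac{C}{\sqrt N}\|d\|_2 .
\end{equation}

In case (i), $\|\epsilon^2\|_1\leq N^{-1}\sum_{k\in U}\sigma_k^2=\cO(1)$ by the
strong law. Hence $\|d\|_2=\cO(1)$, and \eqref{eq:main} tends to zero. Moreover,
$\mor=\av{w\eta}$ and $\mu$ have the same mean. Both have variance at most
$CN^{-2}\sum_{k\in U}\E[y_k^2]=\cO(1/N)$, by Lemma~\ref{lem:var} and by
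independence, respectively. Thus $\mor-\mu=o_{\P}(1)$, which proves (i).

In case (ii), \eqref{eq:d} and Lemma~\ref{lem:trunc}(b) with $H=\epsilon^2$
show that
\begin{equation}\label{eq:dzero}
\|\wh m-m\|_2+\|\wh p-p\|_2\to0\quad\Longrightarrow\quad\|d\|_2\to0 .
\end{equation}
Multiplying \eqref{eq:main} by $\sqrt n$ and using $n\leq N$ proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}\label{pf:var}

\begin{proof}
Put $H=1+m^2+\sigma^2+\epsilon^2$. By (M1), $\E_P[H_1]<\infty$, so
$N^{-1}\sum_{k\in U}\E[H_k]=\cO(1)$. Also $|\eta|+\eta^2\leq CH$. By
Lemma~\ref{lem:trunc}(c),
\begin{equation}\label{eq:lln}
h\text{ local},\quad|h|\leq CH,\quad\|\wh h-h\|_1\to0
\quad\Longrightarrow\quad \av{\wh h}=\E\av h+o_{\P}(1).
\end{equation}
By Cauchy--Schwarz, if $\|f\|_2+\|g\|_2=\cO(1)$, then
\begin{equation}\label{eq:prod}
\|\wh f-f\|_2+\|\wh g-g\|_2\to0
\quad\Longrightarrow\quad\|\wh f\,\wh g-fg\|_1\to0 .
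\end{equation}
We prove the claims with $N$ in place of $n$, which suffices since $n\leq N$.
In parts (i) and (iii), $\|d\|_2\to0$ by \eqref{eq:dzero}.

\paragraph{The first component.}
Put $b_k=(1-\pi_k)/\pi_k^2$, $G_{kk}=0$, and
$G_{k\ell}=N\Delta_{k\ell}/(\pi_{k\ell}\pi_k\pi_\ell)$ for $k\neq\ell$. These
numbers are uniformly bounded by (D1)--(D3). Summing row by row gives
\[
N\wh V_1=\av{\wh\eta\,\{b\wh\eta+T(\wh\eta)\}},\qquad
T_k(z)=\frac1N\sum_{\ell\in S}G_{k\ell}z_\ell,\quad k\in U .
\]
For each fixed $k$, $T_k(\eta)$ is the average of the local array
$(G_{k\ell}\eta_\ell)_{\ell\in U}$. Hence, uniformly in $k$,
\[
\theta_k:=\E[T_k(\eta)]=\frac1N\sum_{\ell\in U}G_{k\ell}\pi_\ell m_\ell=\cO(1),
\qquad \V(T_k(\eta))\leq\frac CN,
\]
the second bound being Lemma~\ref{lem:var}. By Cauchy--Schwarz,
$\E[T_k(d)^2]\leq C\|d\|_2^2$. Since $T(\wh\eta)=T(\eta)+T(d)$ and
$\|z\|_2^2\leq\max_{k\in U}\E[z_k^2]$, we obtain
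\[
\|T(\wh\eta)-\theta\|_2\leq CN^{-1/2}+C\|d\|_2\to0 .
\]
By \eqref{eq:prod}, we may therefore apply \eqref{eq:lln} with the local array
$h=\eta(b\eta+\theta)$, and $N\wh V_1=\E\av h+o_{\P}(1)$.

It remains to compare $\E\av h$ with $NV_1$. The term $\E\av{b\eta^2}$ is the
diagonal part of $NV_1$ in \eqref{eq:V}. Since
$\E[\eta_k\eta_\ell]=m_km_\ell$ for $k\neq\ell$,
\[
|NV_1-\E\av h|
=\Bigl|\frac1{N^2}\sum_{k\neq\ell}G_{k\ell}(\pi_{k\ell}-\pi_k\pi_\ell)
m_km_\ell\Bigr|
\leq\frac CN\Bigl(\frac1N\sum_{k\in U}|m_k|\Bigr)^2\to0 .
\]

\paragraph{The IPW estimator.}
We have $N\wh V_{2,\mathrm{ipw}}=\av{w(\wh\eta-y)(\wh\eta-\wh m)}$. The two
factors in parentheses differ from $a\epsilon$ and $r\epsilon/p$ by $d$ and
$d-(\wh m-m)$, respectively. Hence \eqref{eq:prod} and \eqref{eq:lln} apply
with $h=wr(1-p)\epsilon^2/p^2$, for which $\E\av h=NV_2$. This completes the
proof of (i).

\paragraph{The plug-in estimator.}
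Take $\wh h=w(1/\wh p-1)\wh\sigma^2$ and $h=w(1/p-1)\sigma^2$, so that
$\av{\wh h}=N\wh V_{2,\mathrm{plug}}$ and $\E\av h=NV_2$. By
Lemma~\ref{lem:trunc}(b),
\[
\|\wh h-h\|_1\leq C\|\wh\sigma^2-\sigma^2\|_1+C\|(\wh p-p)H\|_1\to0,
\]
and \eqref{eq:lln} gives (ii).

\paragraph{The bias-corrected estimator.}
We have
\[
N(\wh V_{2,\mathrm{ipw}}-\wh V_{2,\mathrm{bc}})
=\av{w\wh a\sigma^2}+\av{w\wh a(\wh\sigma^2-\sigma^2)} .
\]
The first term is $o_{\P}(1)$ by \eqref{eq:lln} with $h=wa\sigma^2$, because
$\E\av h=0$ and $\|w(\wh a-a)\sigma^2\|_1\leq C\|(\wh p-p)H\|_1\to0$. The array
in the second term is cross-fitted, with conditional mean
$w(p/\wh p-1)(\wh\sigma^2-\sigma^2)$. By Lemma~\ref{lem:cf} and
Cauchy--Schwarz, that term has expected absolute value at most
\[
C\bigl(\|\wh p-p\|_2+N^{-1/2}\bigr)\|\wh\sigma^2-\sigma^2\|_2\to0 .
\]
So (iii) follows from (i). The statements about $\wh V_{\mathrm{tot}}$ follow
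by adding the two components and then dividing by $nV_{\mathrm{tot}}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:clt}}\label{pf:clt}

\begin{proof}
By Theorems~\ref{thm:point}(ii) and~\ref{thm:var}, (D1), (CL1), and
\eqref{eq:AZ},
\[
\sqrt N(\mcf-\mu)=A+Z+o_{\P}(1),\qquad
N\wh V_{\mathrm{tot}}=c_1+c_2+o_{\P}(1).
\]
Since $c_1+c_2>0$, it suffices to show that $A+Z$ converges in law to
$\mathcal N(0,c_1+c_2)$.

We use Lindeberg's theorem in the following form. Let $\zeta_k$ be independent
and centered for each $v$, with $\sum_k\E[\zeta_k^2]\to c<\infty$ and
$\sum_k\E[\zeta_k^2\ind{|\zeta_k|>\gamma}]\to0$ for every $\gamma>0$. Then
$\sum_k\zeta_k$ converges in law to $\mathcal N(0,c)$. See
\citet[Theorem~27.2]{billingsley1995}; the case $c=0$ is Chebyshev's
inequality. For $\zeta_k=N^{-1/2}a_k\epsilon_k$, the second sum is at most
$CN^{-1}\sum_{k\in U}\E[\epsilon_k^2\ind{\epsilon_k^2>\gamma^2N/C}]$, which
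tends to zero by Lemma~\ref{lem:trunc}(a). Hence
$\E[e^{isZ}]\to e^{-c_2s^2/2}$ for every real $s$.

Next, $\E[e^{isA}\mid\cB]\to e^{-c_1s^2/2}$ in probability. This follows from
(CL1)--(CL2) if $c_1>0$, and from $\E[A^2]=NV_1\to0$ if $c_1=0$. Since $Z$ is
$\cB$-measurable, bounded convergence gives
\[
\bigl|\E[e^{is(A+Z)}]-e^{-c_1s^2/2}\,\E[e^{isZ}]\bigr|
\leq\E\bigl|\E[e^{isA}\mid\cB]-e^{-c_1s^2/2}\bigr|\to0 .
\]
Thus $\E[e^{is(A+Z)}]\to e^{-(c_1+c_2)s^2/2}$, as required.
\end{proof}

\section{Auxiliary lemmas}\label{app:lemmas}

Assumptions (A1)--(A3) are in force throughout this appendix.

\begin{lemma}[Cross-fitted averages]\label{lem:cf}
Given $\cD_{-t}$, the variables $y_k$ and $r_k$, $k\in\cF_t$, are mutually
independent and have the same laws as given $\mathbf X$. If $z$ is cross-fitted
and $\|z\|_2<\infty$, then
\[
\E|\av z|\leq\|\bar z\|_1+LN^{-1/2}\|z\|_2 .
\]
\end{lemma}
\begin{proof}
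By (A2)--(A3), the $2N$ outcomes and responses have a product law given
$\mathbf X$. By (A1) and the construction of the folds, conditioning on the
sample and the split leaves this law unchanged. Conditioning further on
coordinates outside $\cF_t$ does not affect those inside it. This proves the
first claim. The variables $z_k-\bar z_k$, $k\in\cF_t$, are therefore
conditionally independent and centered. Their sum has second moment at most
$\E[\sum_{k\in\cF_t}z_k^2]\leq N\|z\|_2^2$. Adding over the folds gives
$\E|\av{z-\bar z}|\leq LN^{-1/2}\|z\|_2$.
\end{proof}

\begin{lemma}[Local averages]\label{lem:var}
Under \textup{(D1)} and \textup{(D3)}, every square-integrable local array $z$
satisfies
\[
\V(\av z)\leq\frac{C}{N^2}\sum_{k\in U}\E[z_k^2],
\]
where $C$ depends only on the design.
\end{lemma}
\begin{proof}
We have $\V(I_kz_k)\leq\E[z_k^2]$. The $z_k$ are independent of one another and
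of $\mathbf I$, so for $k\neq\ell$,
\[
|\operatorname{Cov}(I_kz_k,I_\ell z_\ell)|
=|\Delta_{k\ell}\,\E[z_k]\,\E[z_\ell]|
\leq\frac CN\bigl(\E[z_k^2]+\E[z_\ell^2]\bigr).
\]
Sum over $k$ and $\ell$, and divide by $N^2$.
\end{proof}

\begin{lemma}[Truncation]\label{lem:trunc}
Let $H_k=H(\bx_k,y_k)\geq0$ for a fixed function $H$ with $\E_P[H_1]<\infty$.
The following hold for almost every covariate sequence.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item For each integer $K\geq0$, $N^{-1}\sum_{k\in U}\E[H_k\ind{H_k>K}]$ has a
finite limit $\tau(K)$, and $\tau(K)\to0$ as $K\to\infty$.
\item If a random array $u$ satisfies $|u|\leq1$ and $\|u\|_2\to0$, then
$\|uH\|_1\to0$.
\item Under \textup{(D1)} and \textup{(D3)}, if $h$ is local and $|h|\leq CH$,
then $\E|\av h-\E\av h|\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The summands in (a) are values of one integrable function at the i.i.d.\
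covariates. The strong law gives $\tau(K)=\E_P[H_1\ind{H_1>K}]$, which tends to
zero. For (b), the inequality $|u|H\leq K|u|+H\ind{H>K}$ gives
$\limsup\|uH\|_1\leq\tau(K)$. For (c), Lemma~\ref{lem:var} shows that
$\av{h\ind{H\leq K}}$ has variance $\cO(K^2/N)$, so
$\limsup\E|\av h-\E\av h|\leq2C\tau(K)$. In both cases, let $K\to\infty$.
\end{proof}

\end{document}
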